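\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace,hyperref}
\newcommand{\Alg}{\textsc{BandOpt}\xspace}
\newcommand{\reg}{\mathrm{REGRET}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\tilde{\mathcal O}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\title{Minimax Regret of Reinforcement Learning\\ in Systems with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

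\begin{abstract}
We ask how the regret of learning to control an unknown system grows with its memory. The output is an unknown filter of known, possibly nonlinear, features of the whole past. The cost is any Lipschitz function, and the benchmark is the optimal history-dependent policy. We propose \Alg, an optimistic algorithm that tests the residuals of the predictor form in separate frequency bands. For memory $L$ and horizon $T\ge L^{5/2}$ its regret is $\tO(\sqrt{LT}+L^2)$, where least-squares optimism gives $L\sqrt T$, and both terms are necessary. If the influence of the past beyond lag $h$ decays as $h^{-s}$, we prove that the minimax regret is $\tilde\Theta(T^{(s+1)/(2s+1)})$ for every $s\ge1/2$, and that this rate is unattainable for $s<1/2$. The regret bounds need no convexity, excitation or finite-dimensional state.
\end{abstract}

\section{Introduction}
In many decision problems an action keeps affecting the observations long after it is taken. An agent that does not know the system has to learn these delayed effects while paying for its experiments. How much this costs, as a function of the length of the memory, is a basic question in reinforcement learning beyond the Markov setting.

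For partially observable linear systems, Lale et al.~\cite{lqgopt,lalelog} developed an effective approach. They write the system in \emph{predictor form}, as a regression on past inputs and outputs. The noise of this regression stays a martingale difference under feedback, so closed-loop data give valid confidence sets. In \cite{lqgopt} these sets drive an optimistic controller. The system there has finite order and forgets geometrically, so $H=\mathcal O(\log T)$ lags suffice and all powers of $H$ disappear into logarithms.

When forgetting is slow, the power of $H$ decides the rate. For example, the impulse response of diffusion on a half-line decays like $h^{-3/2}$, and $H$ must be polynomial in $T$. Tight dependence on memory has been found for \emph{known} dynamics with adversarial convex losses \cite{kumar}, where unknown dynamics are left open. For unknown dynamics and general costs, we know of no matching bounds, even with stochastic noise and a fixed cost.

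The obstacle is statistical. A least-squares ellipsoid over $H$ lags leads to regret $H\sqrt T$, and for general linear models this cannot be improved. The usual ways to save a factor $\sqrt H$ condition on the regressors or split their domain \cite{auer,janz}. Here each regressor contains earlier noise, so conditioning fails. Splitting by frequency also fails if done directly, because regressing a filtered output on filtered inputs is biased under feedback.

\textbf{Contributions:} We carry the closed-loop optimism of \cite{lqgopt} over to nonparametric, possibly nonlinear systems with nonconvex costs. Our algorithm, \Alg, leaves the residuals unfiltered and tests their correlation with band-filtered copies of the past. We prove that every model passing these tests has polylogarithmic error energy in \emph{each} of $H$ frequency bands, apart from truncation effects, under any feedback (Theorem~\ref{thm:flat}). This brings the statistical part of the regret down to $\sqrt{HT}$ (Theorem~\ref{thm:main}). We then prove two lower bounds. One matches $\sqrt{HT}$, and the other shows that changing policies has an unavoidable price. Together they give the rates in Table~\ref{tab} and a change of regime at $s=1/2$.

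The results concern sample efficiency, and we make no claim that \Alg runs in polynomial time. For $s<1/2$ our upper and lower exponents do not meet.

\begin{table}[h]
\centering\small
\caption{Regret for unknown systems with memory $L$, up to logarithms. Observation and noise models differ between rows; see Section~\ref{sec:related}.}\label{tab}
\begin{tabular}{lllll}
\toprule
\textbf{Work}&\textbf{Forgetting}&\textbf{Cost}&\textbf{Benchmark}&\textbf{Regret}\\
\midrule
Lale et al.~\cite{lqgopt}&Geometric&Quadratic&Optimal&$\mathrm{poly}(L)\sqrt T$\\
Simchowitz et al.~\cite{improper}&Geometric&Convex&Linear&$\mathrm{poly}(L)\,T^{2/3}$\\
Hwang et al.~\cite{hwang}&Geometric&Bilinear&Open-loop&$L^{5/4}\sqrt T$\\
\midrule
\textbf{This work}&Geometric, $T\ge L^{5/2}$&Lipschitz&Optimal&$\sqrt{LT}+L^2$, tight\\
\textbf{This work}&$h^{-s}$, $s\ge1/2$&Lipschitz&Optimal&$T^{(s+1)/(2s+1)}$, tight\\
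\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a finitely supported sequence $x$, let $\|x\|_2^2=\sum_t\|x_t\|_F^2$ and $\hat x(\omega)=\sum_tx_te^{-\mathrm i\omega t}$. Integrals over $\omega$ use the uniform probability measure on the circle, and $|\omega|$ is the distance to $2\pi\Z$. The sequences $x_{\le n}$, $x_{<n}$ and $x_{\ge n}$ keep the indicated entries and are zero elsewhere. A \emph{filter} $g$ is a sequence supported on lags $h\ge0$, and $(g*x)_t=\sum_hg_hx_{t-h}$. Its modulation $g^\theta_h=g_he^{\mathrm i\theta h}$ has transform $\hat g(\omega-\theta)$.

At time $t=1,\dots,T$, where $T\ge2$, the agent chooses $u_t\in\cU$, observes $y_t\in\R^m$, and pays $c_t=c(y_t,u_t)$. The system is
\begin{equation}\label{eq:sys}
y_t=\sum_{h\ge0}M_hz_{t-h}+e_t,\qquad z_t=f(y_{t-1},u_t)\in\R^d,
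\end{equation}
with $y_0=0$ and $z_t=0$ for $t\notin[1,T]$. The $e_t$ are independent $\cN(0,\Sigma)$ with $0\preceq\Sigma\preceq I$. Both $M=(M_0,\dots,M_{T-1})$ and $\Sigma$ are unknown.

\begin{assumption}\label{as:known}
The set $\cU$ is compact. The functions $f$ and $c$ are known, continuous and $1$-Lipschitz in $y$, and $|c(0,u)|\le1$.
\end{assumption}

We describe the gain and the memory separately. Fix a known gain $\kappa\ge2$ and a known nonincreasing \emph{memory profile} $\tau\ge0$ with $1\le\tau(0)\le\kappa$.

\begin{assumption}\label{as:class}
$M$ belongs to the set $\cS$ of filters with the following two properties.
\begin{enumerate}
\item $\sum_{h\ge n}\|M_h\|\le\tau(n)$ for all $n\ge0$.
\item For all $n\le T$, any two runs of \eqref{eq:sys} with the same inputs and arbitrary disturbances $e,e'$ satisfy
\[
\max_{t\le n}\|z_t\|\le\kappa\Big(1+\max_{t\le n}\|e_t\|\Big),\qquad
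\sum_{t\le n}\|y_t-y'_t\|\le\kappa\sum_{t\le n}\|e_t-e'_t\|.
\]
\end{enumerate}
\end{assumption}

With $f(y,u)=(y,u)$, equation \eqref{eq:sys} is the predictor form of a linear system. In the notation of \cite{lqgopt}, after shifting the input index, $M_h=C\bar A^h[F\ \ B]$. The second property holds for some $\kappa$ whenever the impulse responses from $u$ and $e$ to $y$ are absolutely summable, at any order, finite or infinite. It also holds for nonlinear $f$ with $\|f\|\le1$, if $\sum_h\|M_h\|\le1/2$ or if $f$ depends only on $u$.

Let $J_\star$ be the smallest value of $\frac1T\E\sum_{t\le T}c_t$ over all history-dependent policies that know $(M,\Sigma)$. The regret is
\[
\reg(T)=\E\sum_{t=1}^Tc_t-TJ_\star .
\]
We write $A\lesssim B$ or $A=\tO(B)$ if $A/B$ is at most a fixed polynomial in $m,d,\kappa$ and $\log T$. This notation hides no dependence on the memory.

\section{Adaptive Control via \Alg}
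\Alg works in epochs and has no warm-up period. At the start of an epoch it collects the filters that pass a family of correlation tests. It truncates each of them to $H$ lags, selects the one with the lowest optimal cost, and follows its optimal policy. The epoch ends when some frequency band has gathered enough new information. Algorithm~\ref{alg} gives the outline, and the next three subsections define its parts.

\begin{algorithm}[h]
\caption{\Alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,H,\cS,\cU,f,c$. Play any $u_1$ and set $n_0=1$.
\FOR{$i=1,2,\dots$ while $n_{i-1}<T$}
\STATE Set $n=n_{i-1}$ and form the confidence set $\cC_n$ in \eqref{eq:conf}
\STATE Choose $M^i\in\cC_n$ minimizing $J(M',\Sigma_n(M'))$, or any $M^i\in\cS$ if $\cC_n=\emptyset$
\STATE For $t=n+1,n+2,\dots$, play optimally for $\Theta_i=(M^i,\Sigma_n(M^i))$ with $T-t+1$ steps to go
\STATE End the epoch after the first step $t=n_i$ at which $t=T$, or $t=2n$, or\\ $\det V^{a,\theta}_t>2\det V^{a,\theta}_n$ for some $a\in\cA$ and $\theta\in\Omega_a$
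\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Upper Bound]\label{thm:main}
Suppose Assumptions~\ref{as:known} and~\ref{as:class} hold. Let $H$ be a power of two with $H^2\le T$ and $\kappa\tau(H)\le1/2$. Then \Alg satisfies
\[
\reg(T)\lesssim\sqrt{HT}+T\tau(H)+H\sum_{h<H}\tau(h).
\]
\end{theorem}

The three terms pay for estimation, truncation and policy changes. In the analysis of \Alg we keep these hypotheses and write
\[
\Gamma=H+T\tau(H)^2,\qquad D=\sum_{h<H}\tau(h).
\]

\subsection{Confidence Sets for the Predictor Form}
Let $q=\lceil2\log_2T\rceil$ and let $\cA=\{1,2,4,\dots,H\}$ be the set of scales. Let $B_a$ be the filter equal to $1/a$ on lags $0,\dots,a-1$, and let $P_a$ be its $q$-fold convolution. Then $P_a$ is a probability vector on lags $0,\dots,q(a-1)$. Since $|\hat B_a(\omega)|\le\pi/(a|\omega|)$,
\begin{equation}\label{eq:leak}
|\hat P_a|\le1,\qquad|\hat P_a(\omega)|\le2^{-q}\le T^{-2}\quad\text{if }|\omega|\ge2\pi/a .
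\end{equation}
Let $\Omega_a\subseteq\Omega_H$ be the grid of the $qa$ multiples of $2\pi/(qa)$ on the circle. With $H'=(q+2)H$, define the instruments and their Gram matrices by
\[
\psi_t^{a,\theta}=\big((P_a^\theta*z)_{t-h}\big)_{0\le h<H'}\in\mathbb C^{dH'},\qquad
V_n^{a,\theta}=I+\sum_{t\le n}\psi_t^{a,\theta}(\psi_t^{a,\theta})^* .
\]
The confidence set $\cC_n$ consists of all $M'\in\cS$ such that, for every $a\in\cA$ and $\theta\in\Omega_H$,
\begin{equation}\label{eq:conf}
\Big\|(V_n^{a,\theta})^{-1/2}\sum_{t\le n}\psi_t^{a,\theta}\big(y_t-(M'*z)_t\big)^\top\Big\|_F^2\le2m\log\big(mqT^3\det V_n^{a,\theta}\big).
\end{equation}
The instruments are known before $e_t$ is drawn, so feedback does not bias these tests. Write $e_t=\Sigma^{1/2}\xi_t$ with standard Gaussian $\xi_t$, and put $\Xi_n=\frac1n\sum_{t\le n}\xi_t\xi_t^\top$.

\begin{lemma}[Coverage]\label{lem:cover}
Under any policy there is an event $\cE$ of probability at least $1-3T^{-2}$ on which, for all $n\le T$, we have $M\in\cC_n$, $\|\Xi_n-I\|\lesssim n^{-1/2}$, and $\|e_n\|,\|y_n\|,\|z_n\|\le Z$, where $Z\lesssim1$.
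\end{lemma}

\begin{lemma}[Effective Dimension of a Band]\label{lem:rank}
On $\cE$, $\log\det V_T^{a,\theta}\lesssim H/a$ for all $a\in\cA$ and all $\theta$.
\end{lemma}

\subsection{System Identification}
For $k\in\Z_H$, let $\theta_k=2\pi k/H$ and let $I_k=\{\omega:|\omega-\theta_k|\le\pi/H\}$ be the $k$th band. A least-squares ellipsoid bounds the total error energy by about $H$, but allows all of it to sit in one band. Our sets give each band its own budget, which is the same for all times and all plausible models.

\begin{theorem}[Bandwise Closed-Loop Identification]\label{thm:flat}
Under any policy, on $\cE$ there are numbers $N_k\ge0$, depending on the trajectory, with $\sum_kN_k\lesssim\Gamma$ and the following property. For all $n\le T$ and $M'\in\cC_n$, with $\Delta=(M'-M)_{<H}$ and $x=(\Delta*z)_{\le n}$,
\[
\int_{I_k}\|\hat x\|^2\le N_k\qquad\text{for every }k\in\Z_H .
\]
If $\tau(H)\le T^{-1/2}$, then $N_k\lesssim1$ for every $k$.
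\end{theorem}

The proof is in Appendix~\ref{app:flat}. To measure the energy of $x$ in a band, one would like to correlate $x$ with its projection on that band. The projection is not causal, so it is not a valid instrument. We use a causal filter whose \emph{real part} is a nonnegative bump on the band. Its imaginary part spreads over all frequencies, but it splits into dyadic pieces, and the test at scale $a$ controls the piece of bandwidth $1/a$.

\begin{corollary}[$\mathcal H_\infty$ Error under Feedback]\label{cor:hinf}
Let $\tau(H)\le T^{-1/2}$. On $\cE$, if the ordinary Gram matrix satisfies $V_n^{1,0}\succeq\sigma nI$ with $0<\sigma\le1$, then every $M'\in\cC_n$ has $\sup_\omega\|\hat M'(\omega)-\hat M(\omega)\|\lesssim\sqrt{H/(\sigma n)}$.
\end{corollary}

This is the rate familiar from open-loop experiments \cite{gold,tu}. The least-squares ellipsoid gives only $H/\sqrt{\sigma n}$. The regret analysis uses neither this corollary nor its excitation condition.

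\subsection{Adaptive Control}
A planning model $\Theta=(M',\Sigma')$ is the system \eqref{eq:sys} with the truncated filter $M'_{<H}$ and noise covariance $\Sigma'$. It is Markov in the state $\phi_t=(y_t,z_t,\dots,z_{t-H+1})$. Let $U_n^\Theta(\phi)$ be its optimal expected cost over $n$ steps from $\phi$, and let $J(\Theta)=U_T^\Theta(0)/T$. Each candidate filter is paired with the covariance of its own residuals,
\[
\Sigma_n(M')=\frac1n\sum_{t\le n}\big(y_t-(M'*z)_t\big)\big(y_t-(M'*z)_t\big)^\top .
\]
Both minimizations in Algorithm~\ref{alg} are of continuous functions over compact sets, and we fix measurable minimizers.

\section{Regret Analysis of \Alg}
Theorem~\ref{thm:flat} concerns errors on past data, while regret depends on errors on new data. For $t$ in epoch $i$, that is, $n_{i-1}<t\le n_i$, define
\[
\Delta_i=(M^i-M)_{<H},\qquad\delta_t=(\Delta_i*z)_t .
\]

\begin{theorem}[Cumulative Prediction Error]\label{thm:pred}
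On $\cE$ there are $\tO(H)$ epochs, and $\sum_{t=2}^T\|\delta_t\|\lesssim\sqrt{T\Gamma}$.
\end{theorem}

The proof, in Appendix~\ref{app:pred}, runs a separate potential argument in each band. Narrow filters respond with a delay, so we use wider ones near the end of an epoch. The next lemma converts prediction errors into costs. Let $\mathsf d(\Sigma,\Sigma')$ be the $2$-Wasserstein distance between $\cN(0,\Sigma)$ and $\cN(0,\Sigma')$, and let $|\phi|$ be the largest norm of a component of $\phi$.

\begin{lemma}[Sensitivity of the Value]\label{lem:value}
Let $\Theta=(M',\Sigma')$ with $M'\in\cS$, and let $0\le n\le T$.
\begin{enumerate}
\item $U_n^\Theta(\phi)$ is $2\kappa^2$-Lipschitz in the output component of $\phi$.
\item If $\|\Sigma'\|\lesssim1$ and $|\phi|\lesssim1$, then $|U_n^\Theta(\phi)-nJ(\Theta)|\lesssim D$.
\item For the true filter, $|J(M,\Sigma')-J_\star|\lesssim\tau(H)+\mathsf d(\Sigma,\Sigma')$.
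\end{enumerate}
\end{lemma}

Thus a prediction error costs about its own size, and each of the $\tO(H)$ policy changes costs $\tO(D)$. Appendix~\ref{app:regret} combines these facts with optimism to prove Theorem~\ref{thm:main}.

\section{Regret Lower Bounds}
In this section $H$ is any positive integer. The first bound hides a resonance at one of $H$ frequencies.

\begin{theorem}[The Cost of Estimation]\label{thm:low1}
Let $m=d=1$, $\cU=[-1,1]$, $f(y,u)=u$, $c(y,u)=-uy$ and $\Sigma=1$. If $H\le T/2$ and $\tau(H-1)\ge\frac1{16}\sqrt{H/T}$, then every agent has $\reg(T)\ge2^{-9}\sqrt{HT}$ for some $M\in\cS$.
\end{theorem}

The second bound also uses the memory to penalize changes of frequency.

\begin{theorem}[The Cost of Changing Policies]\label{thm:low2}
There is an absolute constant $C_0$ with the following property. Let $r\ge1$, $H$ and $\ell$ be integers with $16\le H\le T/2$, $C_0\log H\le\ell\le\min\{H,\sqrt T\}$ and $\sqrt H/\ell\le\tau(H-1)/2$. Then there are $\cU,f,c,\Sigma$ with $m,d\le2r^2+1$ such that every agent has, for some $M\in\cS$,
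\[
\reg(T)\ge\frac1{C_0^2}\min\Big\{\frac{T\sqrt H}{\ell},\ \frac{\tau(\ell-1)\,\ell^2}{r^3H^{2/r}\log H}\Big\}.
\]
\end{theorem}

The minimax regret is the best worst-case regret over $(M,\Sigma)$, for the hardest $(\cU,f,c)$ of the given dimensions.

\begin{corollary}[Minimax Rates]\label{cor:rates}
Fix $\kappa$.
\begin{enumerate}
\item Let $\tau(h)=\mathbf 1\{h<L\}$ or $\tau(h)=e^{-h/L}$ for an integer $L\ge1$. For $T\ge L^3$ the minimax regret is $\tilde\Theta(\sqrt{LT})$ in every fixed dimension. For $T\ge L^{5/2}$ it is $\tO(\sqrt{LT}+L^2)$, and this is tight up to logarithms in dimension $\mathcal O(\log^2L)$.
\item Let $\tau(h)=(1+h)^{-s}$ with $s\ge1/2$. The minimax regret is $\tilde\Theta(T^{(s+1)/(2s+1)})$ in every fixed dimension.
\item For the same profile with $0<s<1/2$, it is $\tO(T^{1-s/2})$. For every $\eta>0$ it is $\Omega(T^{\rho-\eta})$ in some fixed dimension, where
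$\rho=1-\frac{2s}{2+5s-2s^2}>\frac{s+1}{2s+1}$.
\end{enumerate}
\end{corollary}

The diffusion example of the introduction has $s=1/2$, where the minimax regret of the class is $\tilde\Theta(T^{3/4})$.

\section{Related Works}\label{sec:related}
Regret bounds for optimistic linear control go back to \cite{as}. We take the use of the predictor form in closed loop from \cite{lqgopt,lalelog}; see also \cite{lalearx} for autoregressive systems. With quadratic costs the loss is second order in the model error, and undirected exploration is optimal \cite{naive}. Results for such costs include minimax rates over finite-dimensional partially observed families \cite{liu} and bounds for infinite-dimensional observed states \cite{perdomo}. Convex costs are treated in \cite{improper,cassel}. For our costs the loss is first order and the optimal policy can be nonlinear. Kakade et al.~\cite{kakade} handle general costs in episodic systems that are linear in known features. Their bound is linear in the number of features, which here would be $dH$.

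Sharp dependence on memory is known for online convex problems with known dynamics \cite{kumar,asgari}. Among bandit models, \cite{liujia} uses optimistic planning under finite memory. The works \cite{choi,hwang} obtain $T^{2/3}$ and then $\sqrt T$ regret for bilinear rewards with latent linear dynamics, against open-loop sequences. They observe only the reward, so our model covers theirs only in special cases, such as scalar actions $\pm1$ with Gaussian noise in steady state.

Several of our tools have precedents. Testing residuals against instruments is classical \cite{ljungbook}, and finite-sample regions of this kind appear in \cite{campi}. Positive real filters are standard in the analysis of recursive identification \cite{ljung}. Frequency-wise error bounds for open-loop experiments appear in \cite{gold,etfe}. The self-normalized inequality and determinant doubling come from \cite{aps}, and localizing confidence sets to reduce their width is the idea of \cite{janz}. Theorem~\ref{thm:low1} adapts the hidden-peak constructions of \cite{kleinberg,tu}. To our knowledge, the bandwise guarantee under arbitrary feedback and the resulting minimax rates are new.

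\section{Conclusion}
Optimism over band-filtered tests of the predictor form attains the minimax dependence on memory for general Lipschitz costs. The estimation argument uses only that the regressors are shifts of one bounded predictable sequence, so it applies to nonlinear features as well. The exact exponent for $s<1/2$, the sharp dependence on $m,d,\kappa$, and efficient algorithms for structured costs remain open. Our lower bounds use nonconvex costs and do not determine the rate for convex ones.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Appendix~\ref{app:conf} establishes the basic properties of the confidence sets, and Appendix~\ref{app:flat} proves the bandwise guarantee. Appendix~\ref{app:pred} bounds the prediction errors. Appendices~\ref{app:value} and~\ref{app:regret} turn this into a regret bound. Appendix~\ref{app:low} contains the lower bounds, and Appendix~\ref{app:tech} states the self-normalized inequality. We drop the superscripts $a,\theta$ when they are fixed. In Appendices~\ref{app:conf}--\ref{app:regret} we abbreviate $\tau(H)$ to $\tau$.

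\section{Confidence Set Construction}\label{app:conf}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix $a,\theta$ and an output coordinate $j$. Write $\psi_t=\alpha_t+\mathrm i\beta_t$, and put $\zeta_t=(\alpha_t,\beta_t)$ and $\zeta'_t=(-\beta_t,\alpha_t)$. As a real matrix of twice the size, $V_n$ equals $I+\sum_{t\le n}(\zeta_t\zeta_t^\top+\zeta'_t\zeta_t'^\top)$. This matrix has determinant $(\det V_n)^2$ and dominates $I+\sum_{t\le n}\zeta_t\zeta_t^\top$. Theorem~\ref{thm:self}, applied to $\zeta_t$, therefore gives
\[
\Big\|V_n^{-1/2}\sum_{t\le n}\psi_te_{t,j}\Big\|^2\le2\log\det V_n+2\log(mqT^3)\quad\text{for all }n,
\]
except with probability $1/(mqT^3)$. There are at most $m\cdot H\cdot qH\le mqT$ triples $(j,a,\theta)$. Summing over $j$ shows that $M\in\cC_n$ for all $n$, except with probability $T^{-2}$.

The Gaussian tail bound gives $\max_t\|\xi_t\|\lesssim1$. Bernstein's inequality, applied to each entry, gives $\|\Xi_n-I\|\lesssim n^{-1/2}$ for all $n\le T$. Each of these fails with probability at most $T^{-2}$. Assumption~\ref{as:class} then bounds $z_t$, and \eqref{eq:sys} bounds $y_t$.
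\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $v(\omega)=(e^{-\mathrm i\omega h})_{0\le h<H'}$. Extending the sum in $V_T$ to all times and using Parseval's identity,
\[
V_T-I\preceq G:=\int|\hat P_a(\omega-\theta)|^2\,(v\otimes\hat z)(v\otimes\hat z)^*,\qquad\operatorname{Tr}G\le H'TZ^2 .
\]
Cover the arc $|\omega-\theta|\le2\pi/a$ by $\lceil2\pi H'/a\rceil$ arcs of radius $1/H'$. On each of them, the first $2q$ terms of the Taylor series of $v$ at the center approximate every entry within $1/(2q)!\le T^{-2}$. Let $\mathcal V$ be the span of all these Taylor coefficients, tensored with $\mathbb C^d$. Then $\dim\mathcal V\le2qd\lceil2\pi H'/a\rceil\lesssim H/a$.

Use the Taylor bound inside the arc and \eqref{eq:leak} outside it. This shows that the trace of $G$ on $\mathcal V^\perp$ is at most $T^{-4}H'TZ^2\lesssim1$. Hadamard's inequality, in an orthonormal basis adapted to $\mathcal V$, gives
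\[
\log\det V_T\le\dim\mathcal V\cdot\log(1+H'TZ^2)+T^{-3}H'Z^2\lesssim H/a.\qedhere
\]
\end{proof}

\section{System Identification, Proof of Theorem~\ref{thm:flat}}\label{app:flat}
We use two elementary facts. First, $|\hat B_H(\omega-\theta_k)|\ge2/\pi$ on $I_k$, so every sequence $x$ satisfies
\begin{equation}\label{eq:bump}
\int_{I_k}\|\hat x\|^2\le3\|B_H^{\theta_k}*x\|_2^2 .
\end{equation}
Second, let $g$ be a scalar filter on lags $0,\dots,N-1$, and let $\theta$ run over the $N$ multiples of $2\pi/N$. The discrete Parseval identity gives
\begin{equation}\label{eq:dft}
\sum_\theta\|(g^\theta*x)_t\|^2=N\sum_h|g_h|^2\|x_{t-h}\|^2 .
\end{equation}

\begin{lemma}[A Positive Real Filter]\label{lem:pr}
There are scalar filters $R_a$, $a\in\cA$, supported on lags below $(q+1)H$, such that $|\hat R_a|\le2qa/H$ and $W=\sum_aR_a*P_a$ satisfies $\re\hat W=|\hat B_H|^2$.
\end{lemma}
\begin{proof}
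Take $W_0=1/H$ and $W_h=2(H-h)/H^2$ for $1\le h<H$. This is the causal half of the Fej\'er kernel, so $\re\hat W=|\hat B_H|^2$. The coefficients are nonnegative, sum to one, and have total variation at most $4/H$. Hence $|\hat W|\le1$ and $|\hat W(\omega)|\,|1-e^{-\mathrm i\omega}|\le4/H$.

Put $\mu_a=(1+e^{-\mathrm i\omega a})/2$, so that $\hat P_{2a}=\mu_a^q\hat P_a$. Set $R_H=W$, and $\hat R_a=(1-\mu_a^q)\hat W$ for $a<H$. The sum $\sum_a\hat R_a\hat P_a$ telescopes to $\hat W\hat P_1=\hat W$. The bound on $\hat R_a$ follows from $|1-\mu_a^q|\le q|1-\mu_a|\le\frac{qa}2|1-e^{-\mathrm i\omega}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Fix $n$ and $M'\in\cC_n$. Let $b=((M'-M)_{\ge H}*z)_{\le n}$ and $X_k=\int_{I_k}\|\hat x\|^2$. Write $\langle x,x'\rangle=\sum_tx_t^*x'_t$.

\emph{Step 1: the tail.} Up to time $n$, the sequence $B_H^{\theta_k}*b$ agrees with $(M'-M)_{\ge H}*B_H^{\theta_k}*z$. After time $n$ it has fewer than $H$ nonzero entries, each of norm at most $2\tau Z$. By \eqref{eq:bump} and Young's inequality,
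\[
\int_{I_k}\|\hat b\|^2\le Y_k:=12\tau^2\big(\|B_H^{\theta_k}*z\|_2^2+HZ^2\big).
\]
The $Y_k$ do not depend on $n$ or $M'$. By \eqref{eq:dft}, $\sum_kY_k\le12\tau^2Z^2(T+H^2)\lesssim T\tau^2$.

\emph{Step 2: one scale.} Define the circulant matrix
\[
K_a(k,j)=\frac a{4H}\sup_{\omega\in I_j}|\hat P_a(\omega-\theta_k)| .
\]
At most $3H/a$ bands meet the arc $|\omega-\theta_k|<2\pi/a$. By \eqref{eq:leak}, all row and column sums of $K_a$ are at most one.

Identify a filter $\Lambda$ on lags $0,\dots,H'-1$ with the matrix $[\Lambda_0\cdots\Lambda_{H'-1}]\in\mathbb C^{m\times dH'}$. Then $\Lambda\psi_t=(\Lambda*P_a^\theta*z)_t$ and
\begin{equation}\label{eq:gram}
\|\Lambda V_n^{1/2}\|_F^2=\|\Lambda\|_2^2+\sum_{t\le n}\|\Lambda\psi_t\|^2 .
\end{equation}
Both $M$ and $M'$ pass \eqref{eq:conf}, and up to time $n$ their residuals differ by $x+b$. Subtract the two tests and apply Cauchy--Schwarz and Lemma~\ref{lem:rank}. For all $\Lambda$ simultaneously,
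\[
\Big|\sum_{t\le n}(x_t+b_t)^\top\Lambda\psi_t\Big|\lesssim\sqrt{H/a}\;\|\Lambda V_n^{1/2}\|_F .
\]
Take $\theta=\theta_k\in\Omega_H$ and $\Lambda=R_a^\theta*\Delta$, which is supported on lags below $H'$. Put $x^a=(R_a*P_a)^\theta*x$. By causality, $\Lambda\psi_t=x^a_t$ for $t\le n$. Lemma~\ref{lem:pr} and $\|\Delta\|_2\le2\kappa\sqrt d$ give
\[
\|\Lambda\|_2^2\lesssim\frac{a^2}{H^2},\qquad
\|x^a\|_2^2\lesssim\frac{a^2}{H^2}\int|\hat P_a(\omega-\theta_k)|\,\|\hat x\|^2\le\frac{4a}H(K_aX)_k .
\]
Therefore $|\langle x+b,x^a\rangle|\lesssim\sqrt{1+(K_aX)_k}$. By Parseval, Cauchy--Schwarz and Step~1,
\[
|\langle b,x^a\rangle|\le\frac{2qa}H\int|\hat P_a(\omega-\theta_k)|\,\|\hat b\|\,\|\hat x\|\le8q\sqrt{(K_aY)_k(K_aX)_k}.
\]
Together these give
\begin{equation}\label{eq:scale}
|\langle x,x^a\rangle|\lesssim\sqrt{\big(1+(K_aX)_k\big)\big(1+(K_aY)_k\big)} .
\end{equation}

\emph{Step 3: all scales.} By \eqref{eq:bump} and Lemma~\ref{lem:pr},
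\[
X_k\le3\|B_H^{\theta_k}*x\|_2^2=3\re\langle x,W^{\theta_k}*x\rangle\le3\sum_{a\in\cA}|\langle x,x^a\rangle| .
\]
Let $K$ be the average of the matrices $K_a$, and note that $|\cA|\lesssim1$. Applying the arithmetic--geometric mean inequality to \eqref{eq:scale} gives the entrywise bound
\[
X\le\tfrac12KX+C(\mathbf 1+KY),\qquad C\lesssim1 .
\]
The matrix $K$ is nonnegative with row and column sums at most one. Iterating the bound gives
\[
X\le N:=C\sum_{j\ge0}(K/2)^j(\mathbf 1+KY).
\]
The vector $N$ does not depend on $n$ or $M'$. It satisfies $\sum_kN_k\le2C(H+\sum_kY_k)\lesssim\Gamma$ and $\max_kN_k\le2C(1+\max_kY_k)\lesssim1+T\tau^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hinf}]
For any frequency $\theta$, let $\Lambda=P_H^\theta*\Delta$. Then $\hat\Lambda(\theta)=\hat\Delta(\theta)$. Cauchy--Schwarz and \eqref{eq:gram} for $V_n^{1,0}$ give
\[
\|\hat\Delta(\theta)\|^2\le H'\|\Lambda\|_2^2\le\frac{H'}{\sigma n}\big(\|\Delta\|_2^2+\|P_H^\theta*x\|_2^2\big).
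\]
The bracket is $\tO(1)$ by \eqref{eq:leak} and $N_k\lesssim1$. The lags from $H$ on add at most $2\tau\le2/\sqrt n$ to the error.
\end{proof}

\section{Prediction Errors, Proof of Theorem~\ref{thm:pred}}\label{app:pred}
Every epoch but the last doubles the time or one of the monitored determinants. By Lemma~\ref{lem:rank}, the number of epochs is at most
\[
1+\log_2T+\sum_{a\in\cA}\sum_{\theta\in\Omega_a}\log_2\det V_T^{a,\theta}\lesssim\sum_{a\in\cA}qa\cdot\frac Ha\lesssim H .
\]
Fix $a\in\cA$ and $\theta\in\Omega_a$. By \eqref{eq:gram}, causality and Theorem~\ref{thm:flat}, every epoch $i$ satisfies
\[
\|\Delta_iV_{n_{i-1}}^{1/2}\|_F^2\le\gamma_{a,\theta}:=4d\kappa^2+\sum_kN_k\sup_{\omega\in I_k}|\hat P_a(\omega-\theta)| .
\]
At most $3q+1$ points of $\Omega_a$ lie within $2\pi/a$ of a given band. Hence \eqref{eq:leak} gives $\sum_{\theta\in\Omega_a}\gamma_{a,\theta}\lesssim\Gamma$.

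For $n_{i-1}<t<n_i$ we have $V_t\succeq V_{n_{i-1}}$ with determinant ratio at most two, so $V_t\preceq2V_{n_{i-1}}$. Also $\psi_t^*V_t^{-1}\psi_t=1-\det V_{t-1}/\det V_t$. It follows that
\[
\|\Delta_i\psi_t\|^2\le\|\Delta_iV_t^{1/2}\|_F^2\;\psi_t^*V_t^{-1}\psi_t\le2\gamma_{a,\theta}\log\frac{\det V_t}{\det V_{t-1}} .
\]
Sum over $t$, $i$ and $\theta\in\Omega_a$. Applying \eqref{eq:dft} on the left and Lemma~\ref{lem:rank} on the right,
\[
\sum_i\ \sum_{n_{i-1}<t<n_i}qa\sum_hP_{a,h}^2\,\|(\Delta_i*z)_{t-h}\|^2\lesssim\frac{\Gamma H}a .
\]
Since $P_a$ is a probability vector on lags $0,\dots,q(a-1)$, we have $qa\sum_hP_{a,h}^2\ge1$. Let $\mathcal T_a=\bigcup_i(n_{i-1},\,n_i-qa]$. For $t\in\mathcal T_a$, the term $\|\delta_t\|^2$ appears on the left once for every lag $h$ in the support. Thus
\[
\sum_{t\in\mathcal T_a}\|\delta_t\|^2\lesssim\Gamma H/a .
\]
At most $\tO(aH)$ times lie outside $\mathcal T_a$, and always $\|\delta_t\|\le2\kappa Z$. Split the times into the complement of $\mathcal T_1$, the sets $\mathcal T_a\setminus\mathcal T_{2a}$ for $a<H$, and $\mathcal T_H$. Cauchy--Schwarz on each set gives
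\[
\sum_t\|\delta_t\|\lesssim H+\sum_{a\in\cA,\,a<H}\sqrt{aH\cdot\Gamma H/a}+\sqrt{T\Gamma}\lesssim\sqrt{T\Gamma},
\]
because $H\le\sqrt T$.\hfill$\square$

\section{Value Functions, Proof of Lemma~\ref{lem:value}}\label{app:value}
\emph{Truncation.} A run of $M'_{<H}$ with disturbance $e$ is a run of $M'$ with disturbance $e-M'_{\ge H}*z$. Apply Assumption~\ref{as:class} to the latter. Since $f$ is $1$-Lipschitz and $\kappa\tau\le1/2$, the extra terms can be moved to the left. So $M'_{<H}$ satisfies both gain inequalities with $2\kappa$ in place of $\kappa$.

A controller that knows the model and the initial state can recover all past disturbances. We may therefore regard policies as causal, possibly randomized, maps from disturbances to inputs. This class is the same for all models and initial states. To compare two optimal costs, it suffices to compare runs that use the same inputs.

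\emph{Part 1.} Start the truncated model from $\phi=(y_0,z_0,\dots,z_{1-H})$. Its outputs are those of a run from the zero state with disturbance $e+g(\phi)$, where
\[
g_t(\phi)=M'_{t-1}\big(f(y_0,u_1)-f(0,u_1)\big)+\sum_{h=t}^{H-1}M'_hz_{t-h}\quad(1\le t\le H)
\]
and $g_t=0$ for $t>H$. The gain inequality and the Lipschitz property of $c$ give
\begin{equation}\label{eq:lip}
|U_n^\Theta(\phi)-U_n^\Theta(\phi')|\le2\kappa\Big(\kappa\|y_0-y_0'\|+D\max_{j\le0}\|z_j-z'_j\|\Big).
\end{equation}

\emph{Part 2.} Under $\Theta$ from the zero state, every policy has $\E|\phi_n|\lesssim1$. Let $\Psi(n)=U_n^\Theta(0)-nJ(\Theta)$. Dynamic programming and \eqref{eq:lip} give
\[
|\Psi(n+n')-\Psi(n)-\Psi(n')|\le A\quad\text{for }n+n'\le T,\qquad\text{where }A\lesssim D .
\]
Let $\Psi_*=\max_{n\le T}|\Psi(n)|$. For $n\le T/2$, taking $n'=n$ gives $|\Psi(n)|\le(\Psi_*+A)/2$. For $n>T/2$, the identity $\Psi(T)=0$ gives $|\Psi(n)|\le|\Psi(T-n)|+A$. Hence $\Psi_*\le3A$. Now apply \eqref{eq:lip} with $\phi'=0$.

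\emph{Part 3.} With the same inputs and disturbances, the total costs under $M$ and $M_{<H}$ differ by at most $\kappa T\tau\cdot2\kappa(1+\max_t\|e_t\|)$. So $|J(M,\Sigma)-J_\star|\lesssim\tau$. Next, couple $\cN(0,\Sigma)$ and $\cN(0,\Sigma')$ optimally at each step. A controller that sees one disturbance can sample the other from the coupling, and so can imitate any policy for the other model. The gain inequality gives $|J(M,\Sigma)-J(M,\Sigma')|\le2\kappa\,\mathsf d(\Sigma,\Sigma')$.\hfill$\square$

\section{Regret Analysis, Proof of Theorem~\ref{thm:main}}\label{app:regret}
\emph{Covariances.} On $\cE$, every $M'\in\cC_n$ satisfies
\begin{equation}\label{eq:cov}
\|\Sigma_n(M')\|\lesssim1,\qquad\mathsf d(\Sigma,\Sigma_n(M'))\lesssim\sqrt{\Gamma/n}.
\end{equation}
The first bound holds because the residuals are $\tO(1)$. For the second, the residuals equal $e-x-b$ in the notation of Appendix~\ref{app:flat}, and $\|x+b\|_2^2\lesssim\Gamma$. Fix the data and draw independent standard normal scalars $g_t$. The vectors $n^{-1/2}\sum_{t\le n}g_t(e_t-x_t-b_t)$ and $n^{-1/2}\sum_{t\le n}g_te_t$ are Gaussian with covariances $\Sigma_n(M')$ and $\Sigma^{1/2}\Xi_n\Sigma^{1/2}$. Their mean squared distance is $\|x+b\|_2^2/n$. Finally, $\mathsf d(\Sigma,\Sigma^{1/2}\Xi_n\Sigma^{1/2})\le\|\Xi_n^{1/2}-I\|_F\lesssim n^{-1/2}$.

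\emph{Optimism.} Let $t$ be in epoch $i$, so that $t\le2n_{i-1}$. On $\cE$ the true filter is a candidate. Lemma~\ref{lem:value}(3) and \eqref{eq:cov} give
\begin{equation}\label{eq:opt}
J(\Theta_i)\le J(M,\Sigma_{n_{i-1}}(M))\le J_\star+\tO\big(\tau+\sqrt{\Gamma/t}\big).
\end{equation}

\emph{Decomposition.} Given the past and $u_t$, the quantity $c_t+U^{\Theta_i}_{T-t}(\phi_t)$ is a function $Q_t(y_t)$. By Lemma~\ref{lem:value}(1), $Q_t$ is $3\kappa^2$-Lipschitz, whether or not $\cE$ holds. Let $\eta_t$ be $Q_t(y_t)$ minus its conditional mean. The $\eta_t$ are martingale differences with conditional variance at most $9\kappa^4m$, so $\E|\sum_t\eta_t|\lesssim\sqrt T$.

The action $u_t$ is optimal for $\Theta_i$. By the Bellman equation, $U^{\Theta_i}_{T-t+1}(\phi_{t-1})$ is the mean of $Q_t$ under the output law predicted by $\Theta_i$. On $\cE$, the mean of this Gaussian law is within $\|\delta_t\|+\tau Z$ of the true conditional mean, and its covariance obeys \eqref{eq:cov}. Hence
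\[
c_t\le U^{\Theta_i}_{T-t+1}(\phi_{t-1})-U^{\Theta_i}_{T-t}(\phi_t)+\eta_t+\tO\big(\|\delta_t\|+\tau+\sqrt{\Gamma/t}\big).
\]
Within epoch $i$ the values telescope. By Lemma~\ref{lem:value}(2), they contribute at most $(n_i-n_{i-1})J(\Theta_i)+\tO(D)$. The first step contributes $c_1-J_\star\lesssim1$. Combining \eqref{eq:opt} and Theorem~\ref{thm:pred}, on $\cE$,
\[
\sum_{t=1}^Tc_t-TJ_\star\le\sum_{t=2}^T\eta_t+\tO\big(\sqrt{T\Gamma}+T\tau+HD\big).
\]
On every trajectory the left side is $\tO(T(1+\max_t\|e_t\|))$. By Cauchy--Schwarz, the complement of $\cE$ contributes $\tO(1)$ to its expectation. The theorem follows from $\sqrt{T\Gamma}\le\sqrt{HT}+T\tau$.\hfill$\square$

\section{Lower Bounds}\label{app:low}
For $k\in\Z_H$, let $G^k=\epsilon\re B_H^{\theta_k}$. This filter is supported on lags below $H$ and has $\ell_1$ norm at most $\epsilon$. By \eqref{eq:dft}, every real sequence $w$ satisfies
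\begin{equation}\label{eq:avg}
\frac1H\sum_k\|G^k*w\|_2\le\frac{\epsilon\|w\|_2}{\sqrt H}.
\end{equation}
Both constructions have the following form.
\begin{itemize}
\item One output is $y^\circ_t=(G*w)_t+e_t$, with $e_t\sim\cN(0,1)$ and $w_t=w(u_t)\in[-1,1]$. We set $w_t=0$ outside $[1,T]$. The unknown $G$ is zero or one of the $G^k$.
\item Any other outputs are known deterministic functions of the inputs.
\item The cost is $\alpha(\pi_t-w_ty_t^\circ)$, where $\alpha>0$ and the penalty $\pi_t\ge0$ is a known function of the inputs.
\item Every sinusoid $w_t=\cos(\theta_kt+\theta_j)$, $k,j\in\Z_H$, can be played with zero penalty.
\end{itemize}
Write $\PP_\circ$ and $\E_\circ$ for the law of the interaction under $G=0$.

\begin{lemma}[Hidden Resonance]\label{lem:needle}
Let $3\le H\le T/2$. If $\frac1H\sum_k\E_\circ\min\{1,\|G^k*w\|_2\}\le\frac1{16}$, then the regret under some $G^k$ is at least $\frac\alpha2(\epsilon T/8-\sqrt T/4)$.
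\end{lemma}
\begin{proof}
Choose $k$ whose term is at most $1/16$, and let $A$ be the event $\|(G^k*w)_{\le T}\|_2\le1/4$. Markov's inequality gives $\PP_\circ(A)\ge3/4$. Define a law $\PP'$ under which $y^\circ_t$ has mean $(G^k*w)_t$ as long as $\|(G^k*w)_{\le t}\|_2\le1/4$, and mean zero afterwards. Then $\mathrm{KL}(\PP_\circ\|\PP')\le1/32$, so Pinsker's inequality gives $\PP'(A)\ge1/2$. On $A$, the law $\PP'$ agrees with the law under $G^k$.

Under $G^k$, the expected cost of any policy is $\E F$, where $F=\alpha\sum_t(\pi_t-w_t(G^k*w)_t)$ depends only on the inputs. Hence the regret is $\E[F-\min F]$. On $A$, Cauchy--Schwarz gives $F\ge-\alpha\sqrt T/4$.

For the sinusoid of frequency $\theta_k$ with uniformly random phase $\theta_j$, the mean of $w_t(G^k*w)_t$ is $\frac\epsilon{2H}\sum_{h<\min\{t,H\}}\cos^2(\theta_kh)$. This is nonnegative, and at least $\epsilon/4$ for $t\ge H$. So $\min F\le-\alpha\epsilon T/8$, and the claim follows.
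\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low1}]
Let $R$ be the worst-case regret of the agent. Take $w=u$, $\alpha=1$, $\pi_t=0$ and $\epsilon=\frac1{16}\sqrt{H/T}$. All $G^k$ lie in $\cS$. By \eqref{eq:avg} and Lemma~\ref{lem:needle}, $R\ge2^{-8}\sqrt{HT}-\sqrt T/8$. For $H<3$ this holds trivially.

Now consider the memoryless systems $M_0=\pm\epsilon'$ with $\epsilon'=1/(2\sqrt T)$. Their regrets are $\epsilon'\E_+\sum_t(1-u_t^2)$ and $\epsilon'\E_-\sum_tu_t^2$. By Pinsker's inequality the two laws are within $1/2$ in total variation. The regrets therefore sum to at least $\epsilon'T/2$, which gives $R\ge\sqrt T/8$. Add the two bounds on $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
\emph{The system.} Let $\epsilon=\sqrt H/\ell$ and $p=\lceil H^{1/r}\rceil$. An action $u=(k,j)\in\cU=\Z_H^2$ consists of a frequency and a phase. Put $w(u)=\cos\theta_j$ and $S(k,j)=(k,j+k)$.

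Let $\nu(u)\in\R^{2r}$ list the base-$p$ digits of $k$ and $j$, each increased by one and multiplied by $\gamma=1/(p\sqrt{2r})$. These vectors lie in the unit ball, at distance at least $\gamma$ from each other and from zero. Take $f=(w(u),\nu(u))$.

Let $\mathcal L$ be the set of powers $1,p,p^2,\dots$ below $\ell$, so $|\mathcal L|\le r$. For each $h\in\mathcal L$, add a noiseless output $y^h_t=\lambda\nu(u_{t-h})$, where $\lambda=\tau(\ell-1)/(2r)$. It is zero for $t\le h$. The resulting filters lie in $\cS$. Take $\alpha=1/2$ and
\[
\pi_t=\max_{h\in\mathcal L}\min\big\{\|y^h_t\|,\ \|y^h_t-\lambda\nu(S^{-h}u_t)\|\big\}.
\]
This cost satisfies Assumption~\ref{as:known}.

Call $\chi_t=S^{-t}u_t$ the \emph{color} of time $t$. Constant colors produce all the required sinusoids, with zero penalty. Call $t$ a \emph{violation} if $\chi_t\ne\chi_{t-h}$ for some $h\in\mathcal L$ with $h<t$. A violation has $\pi_t\ge\lambda\gamma$. Let $v$ be $pr$ times the number of violations. The regret under $G=0$ is then at least $\lambda\gamma\,\E_\circ v/(2pr)$. If $\E_\circ v\ge\ell^2/(C_0\log H)$, this gives the second term of the minimum. Assume from now on that $\E_\circ v$ is smaller.

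\emph{Few violations imply few frequencies.} Each $1\le h<\ell$ is a sum of at most $pr$ elements of $\mathcal L$. Hence at most $v$ times $t>h$ have $\chi_t\ne\chi_{t-h}$. So at most $\ell v$ pairs of times at distance below $\ell$ differ in color.

Divide $[1,T]$ into blocks with lengths in $[\ell/8,\ell/2]$, and label each block by a most frequent color. A time whose color is not the label of its block differs from at least half of that block. There are therefore at most $32v$ such times. If two adjacent blocks have different labels, at least half of the pairs between them differ in color. There are therefore at most $128v/\ell$ changes of label.

It follows that $w=w'+w''$, where $\|w''\|_2^2\le128v$ and $w'$ is a sum of at most $1+128v/\ell$ pieces. Each piece is a sinusoid with a grid frequency, restricted to an interval.

\emph{Each piece reveals little.} Apply $B_H^{\theta_k}$ to $e^{\mathrm i\theta_{k'}t}$ restricted to an interval, where $k\ne k'$. The response is zero unless the averaging window straddles an end of the interval, which happens at most $2H$ times. At those times, summing the geometric series bounds it by $1/(2|k-k'|)$, where the distance is cyclic. The response thus has norm at most $\sqrt H/|k-k'|$.

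A real piece is the average of two such exponentials, up to phases. The average over $k$ of $\min\{1,\|G^k*\text{piece}\|_2\}$ is therefore at most $2/H+2\epsilon(1+\log H)/\sqrt H=\mathcal O(\log H/\ell)$. By subadditivity of $\min\{1,\cdot\}$, and \eqref{eq:avg} applied to $w''$,
\[
\frac1H\sum_k\min\{1,\|G^k*w\|_2\}=\mathcal O\Big(\frac{\log H}\ell+\frac{v\log H}{\ell^2}+\frac{\sqrt v}\ell\Big),
\]
with an absolute constant. For large $C_0$, the expectation of this under $\PP_\circ$ is at most $1/16$. Since $\epsilon\sqrt T\ge\sqrt H\ge4$, Lemma~\ref{lem:needle} gives regret at least $\epsilon T/64$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We may assume that $T$ is large. Lower bounds extend to higher dimensions by padding with zeros.

\emph{Part 1.} For the upper bound, use Theorem~\ref{thm:main} with a power of two $H\in[L\log T,2L\log T)$. Theorem~\ref{thm:low1} with $H=L$ gives the term $\sqrt{LT}$. If $L$ is below an absolute constant, this term dominates. Otherwise, apply Theorem~\ref{thm:low2} with $H=\ell=L$ and $r=\lceil\log_2L\rceil$. Up to logarithms it gives $\min\{T/\sqrt L,L^2\}=L^2$.

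\emph{Part 2.} Let $H$ be the largest power of two not exceeding $T^{1/(2s+1)}$. Then $H^2\le T$ and $D\le2\sqrt H$, so $HD\le2\sqrt{HT}$. Both $T\tau(H)$ and $\sqrt{HT}$ are of order $T^{(s+1)/(2s+1)}$. Apply Theorems~\ref{thm:main} and~\ref{thm:low1}.

\emph{Part 3.} For the upper bound, take $H$ of order $\sqrt T$ and use $D\le2H^{1-s}$. For the lower bound, put $\beta=(2-s)(s+\frac12)$, $H=\lfloor T^{1/(\beta+s)}\rfloor$ and $\ell=\lceil2H^{s+1/2}\rceil$. Since $s<1/2$, we have $\beta+s>2s+1$, and the hypotheses of Theorem~\ref{thm:low2} hold for large $T$. Both $T\sqrt H/\ell$ and $\tau(\ell-1)\ell^2$ are of order $T^{\beta/(\beta+s)}=T^\rho$. Take any fixed $r>2/\eta$.
\end{proof}

\section{Technical Theorem}\label{app:tech}
\begin{theorem}[Self-Normalized Bound \cite{aps}]\label{thm:self}
Let $\zeta_t$ be predictable real vectors. Let $\varepsilon_t$ be adapted real random variables that are centered and $1$-sub-Gaussian given the past. Put $A_n=I+\sum_{t\le n}\zeta_t\zeta_t^\top$. For any $\varrho\in(0,1)$, with probability at least $1-\varrho$, for all $n$,
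\[
\Big\|A_n^{-1/2}\sum_{t\le n}\zeta_t\varepsilon_t\Big\|^2\le\log\det A_n+2\log(1/\varrho).
\]
\end{theorem}

\end{document}
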